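\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Large Exponential Weights and the Sharp Cost of Fast Controls for Linear Mean-Field Systems with Jumps and Constant Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear mean-field stochastic differential equations with jumps and constant coefficients, and the infinite horizon linear quadratic problem with positive definite cost matrices and weight $e^{2Ks}$. At a given initial state, this problem is solvable for every $K$ if and only if the state can be steered exactly to zero. For each such nonzero state, we prove that the least energy needed in time $T$ is asymptotic to $c_1T^{-\gamma}$ as $T\to0$, and that the normalized optimal cost is asymptotic to $c_2K^{\gamma}$ as $K\to\infty$, with the same rational exponent $\gamma\ge1$. For deterministic systems in $\R^n$, Seidman's theorem gives $\gamma\le2n-1$. For stochastic systems in dimension $n\ge2$, with any number of controls and noises, we show that the largest possible exponent is exactly $3\cdot2^{n-2}$ without mean-field terms and exactly $3\cdot2^{n-2}+2n-1$ with them. Exponential growth in $n$ already occurs with two controls and one Brownian motion, and every rational number $\gamma\ge1$ occurs in some dimension.
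\end{abstract}

\noindent\textbf{Keywords:} infinite horizon, mean-field SDE with jumps, linear-quadratic, null controllability, cost of fast controls

\noindent\textbf{AMS Mathematics Subject Classification.} 93E20, 93B05, 49N10, 60H10

\section{Introduction}

We work in the framework of Wei, Xu and Yu \cite{WXY}. On a complete probability space $(\Omega,\mathcal F,\mathbb P)$, let $W$ be a $d$-dimensional Brownian motion, and let $\widetilde\mu_1,\dots,\widetilde\mu_l$ be compensated Poisson random measures on $\R^+\times E$ with $\sigma$-finite intensities $\rho_j(\mathrm de)\dd s$. These noises are independent, at least one of them is nontrivial, and $\mathbb F=\{\mathcal F_t\}$ is their augmented filtration. For an initial pair $(t,x_t)\in[0,\infty)\times L^2_{\mathcal F_t}(\Omega;\R^n)$ and a predictable $\R^m$-valued control $u(\cdot)$, consider the mean-field stochastic differential equation
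\begin{equation}\label{state}
\left\{\begin{aligned}
\mathrm dx&=\big(Ax+\bar A\E[x]+Bu+\bar B\E[u]\big)\dd s
+\sum_{i=1}^d\big(C_ix+\bar C_i\E[x]+D_iu+\bar D_i\E[u]\big)\dd W_i\\
&\quad+\sum_{j=1}^l\int_E\big(M_j(e)x(s-)+\bar M_j(e)\E[x]+N_j(e)u+\bar N_j(e)\E[u]\big)\,\widetilde\mu_j(\mathrm ds,\mathrm de),\\
x(t)&=x_t.
\end{aligned}\right.
\end{equation}
The coefficients do not depend on time. With $\xi=(x,u)$ and $K\in\R$, the cost functional is
\begin{equation}\label{cost}
J^K(t,x_t;u)=\frac12\E\int_t^\infty e^{2Ks}\Big(\Big\langle\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}\xi,\xi\Big\rangle
+\Big\langle\begin{pmatrix}\bar Q&\bar S^\top\\\bar S&\bar R\end{pmatrix}\E[\xi],\E[\xi]\Big\rangle\Big)\dd s.
\end{equation}
It is taken to be positive definite, in the sense of Assumption (H) in Section 2. We study a linear quadratic (LQ, for short) problem together with a null control problem.

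\medskip
\noindent\textbf{Problem (MF-LQ).} Find a control with finite cost which attains
$V^K(t,x_t):=\inf_uJ^K(t,x_t;u)$. If there is one, the problem is called \emph{solvable} at $(t,x_t)$.

\medskip
\noindent\textbf{Problem (NC).} For $T>0$, determine the least energy
\[
\cC_T(t,x_t):=\inf\Big\{\E\int_t^{t+T}|u|^2\dd s:\ x(t+T)=0\ \text{ a.s.}\Big\},\qquad\inf\emptyset=\infty.
\]

In \cite{WXY}, which builds on \cite{WY} and allows time-varying coefficients, Problem (MF-LQ) and its Hamiltonian system are solved for certain $K$ below a dissipation constant. For $K=0$, the problem is treated under stabilizability in \cite{HLY,LSY,SY}. A positive $K$ prescribes a rate of decay. It is therefore natural to ask when every rate can be prescribed, and how much a high rate costs.

For deterministic systems the answers are classical. Every rate is available exactly when the Kalman rank condition holds. Seidman \cite{Sei} proved that the worst-case energy for unit initial states is then asymptotic to $cT^{-(2r-1)}$, where $r\le n$ is the least integer with $\operatorname{rank}[B,AB,\dots,A^{r-1}B]=n$. See \cite{SeiY} for other norms, and \cite{QW} for the asymptotics of optimal stabilization prefactors.

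For stochastic systems there is a substantial qualitative theory. Invariant subspace criteria for approximate controllability go back to Buckdahn, Quincampoix and Tessitore \cite{BQT} and to Goreac \cite{G1,G2,G3}, who also considered jumps and mean-field terms. The closest work to ours is the recent Kalman-type classification of L\"u and Wang \cite{LW}, which also passes through stabilization at arbitrary rates. Sun, Yuan and Zuo characterize the stabilizability of mean-field systems in \cite{SYZ1}, and the exact controllability of backward-structured ones in \cite{SYZ2}. To our knowledge, the stochastic counterpart of Seidman's theorem has been missing. We provide it, and the answer is very different from the deterministic one.

Our first result is Theorem \ref{main}. It requires no dissipativity, stabilizability or rank assumption. Problem (MF-LQ) is solvable at $(t,x_t)$ for all $K$ if and only if $x_t$ can be steered to zero. In that case, if $x_t\ne0$,
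\begin{equation}\label{law}
\cC_T(t,x_t)\sim c_1T^{-\gamma}\quad(T\downarrow0),\qquad
e^{-2Kt}V^K(t,x_t)\sim c_2K^\gamma\quad(K\to\infty),
\end{equation}
with $c_1,c_2>0$ and one rational number $\gamma\ge1$. A null control of the optimal order is obtained from the optimal LQ feedback by letting $K$ grow like the inverse of the remaining time. For Brownian systems without mean-field terms we claim no novelty for the qualitative equivalence, in view of \cite{LW}. Our contribution is \eqref{law} and the exact range of $\gamma$.

This range is our second result, contained in Theorems \ref{main} and \ref{sharp}. Put
\begin{equation}\label{ell}
\ell_0=0,\qquad\ell_1=1,\qquad\ell_n=3\cdot2^{n-2}\quad(n\ge2).
\end{equation}
When the numbers of controls and noises are unrestricted, the largest value of $\gamma$ in dimension $n$ is as follows.
\begin{center}
\begin{tabular}{l|ccccc|c}
dimension&1&2&3&4&5&$n$\\\hline
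deterministic systems \cite{Sei}&1&3&5&7&9&$2n-1$\\
stochastic systems without mean-field terms&1&3&6&12&24&$\ell_n$\\
mean-field stochastic systems&2&6&11&19&33&$\ell_n+2n-1$
\end{tabular}
\end{center}
Moreover, every rational $\gamma\ge1$ occurs for some system and some initial state, whereas the deterministic exponents are odd integers. The exponential growth has a simple source. Moving one coordinate injects noise into a second one, which has to be corrected on a faster time scale, and this repeats from coordinate to coordinate.

Let us indicate the origin of the methods. The separation into mean and fluctuation is due to Yong \cite{Y}. Puiseux expansions in a discount parameter were introduced for stochastic games by Bewley and Kohlberg \cite{BK}. Finite-time steering by a parametrized family of Lyapunov functions is the idea of Korobov \cite{Kor} and Zhou \cite{Z} for deterministic systems. Repeated squaring is a known feature of linear matrix inequalities; see \cite{St} and the account of Khachiyan's example in \cite{PT}. The main new steps are the estimate with the exact exponent $\ell_n$ (Lemma \ref{apriori}), the matching examples, and an approximation by polynomial subsolutions which yields the constant $c_1$ (Lemma \ref{limit}). Some restriction on the time dependence is necessary: Example \ref{tv} shows that even the qualitative equivalence fails for bounded time-varying coefficients.

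Section 2 fixes the notation and collects the required LQ theory. Section 3 contains the a priori estimate, the asymptotic analysis and the main results, and ends with the examples.

\section{Preliminaries}

For a symmetric matrix $P$ we write $P[v,w]=\langle Pv,w\rangle$ and $P[v]=P[v,v]$. For numbers or symmetric matrices, $a\lesssim b$ means $a\le cb$ with $c$ depending only on the coefficients and the cost matrices. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The space $L^{2,K}$ consists of the adapted processes $\varphi$ with $\E\int_t^\infty e^{2Ks}|\varphi|^2\dd s<\infty$. As in \cite{WXY}, we set $\zeta^{(1)}=\zeta-\E[\zeta]$ and $\zeta^{(2)}=\E[\zeta]$ for random variables, and $A^1=A$, $A^2=A+\bar A$, and so on, for coefficients.

\medskip
\noindent\textbf{Assumption (H).} All coefficients are deterministic and independent of time. The functions $M_j,\bar M_j,N_j,\bar N_j$ are square integrable with respect to $\rho_j$, and
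\[
G^\iota:=\begin{pmatrix}Q^\iota&(S^\iota)^\top\\S^\iota&R^\iota\end{pmatrix}>0,\qquad\iota=1,2.
\]

This assumption is in force everywhere except in Example \ref{tv}. We also use two facts from real algebraic geometry \cite{BCR}. First, a set defined by polynomial inequalities and quantifiers over real variables is semialgebraic (Tarski--Seidenberg). Second, a semialgebraic function $h$ of one variable has a convergent Puiseux expansion at infinity. Thus either $h$ vanishes for large $K$, or $h$ is smooth for large $K$ and
\begin{equation}\label{puiseux}
h(K)\sim cK^a,\qquad Kh'(K)/h(K)\to a,\qquad\text{with }c\ne0,\ a\in\mathbb Q.
\end{equation}

\subsection{Separated systems}

Consider the disjoint union of $\{1,\dots,d\}$ and $l$ copies of $E$. Let $\nu$ be the measure on it given by the counting measure and $\rho_1,\dots,\rho_l$. We denote integration against $(W,\widetilde\mu)$ by ``$\cdot\dd\mathcal M$''. For $\xi=(x,u)$ put
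\[
b^\iota(\xi)=A^\iota x+B^\iota u,\qquad\sigma^\iota(\xi)=\mathsf C^\iota x+\mathsf D^\iota u\in L^2(\nu;\R^n),
\]
where $\sigma^\iota(\xi)$ has the values $C_i^\iota x+D_i^\iota u$ and $M_j^\iota(e)x+N_j^\iota(e)u$. With left limits understood in the stochastic integral, \eqref{state} becomes
\begin{equation}\label{sep}
\mathrm dx^{(1)}=b^1(\xi^{(1)})\dd s+\big(\sigma^1(\xi^{(1)})+\sigma^2(\xi^{(2)})\big)\cdot\dd\mathcal M,\qquad
\mathrm dx^{(2)}=b^2(\xi^{(2)})\dd s.
\end{equation}
For $\sigma,\sigma'\in L^2(\nu;\R^n)$ we put $P[\sigma,\sigma']=\int\langle P\sigma,\sigma'\rangle\dd\nu$. For a subspace $F$, the notation $\sigma\in F$ means that $\sigma$ takes values in $F$, $\nu$-a.e.

Later we shall restrict \eqref{sep} to subspaces, so we allow a little more generality. A \emph{separated system} is a system \eqref{sep} in which $\xi^{(\iota)}$ takes values in $\R^{n_\iota}\times\R^{m_\iota}$, the process $\xi^{(1)}$ is centered, and $\xi^{(2)}$ is deterministic. Here $b^\iota$ and $\sigma^\iota$ are arbitrary linear maps into $\R^{n_\iota}$ and $L^2(\nu;\R^{n_1})$, respectively. We write $x=(x^{(1)},x^{(2)})$ and $\E|x|^2=\E|x^{(1)}|^2+|x^{(2)}|^2$.

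A \emph{pair} is a couple $P=(P^1,P^2)$ of symmetric matrices. Operations and inequalities on pairs are componentwise, and
\[
P\{x\}:=\E\,P^1[x^{(1)}]+P^2[x^{(2)}].
\]
For $t>0$ there is a centered $\mathcal F_t$-measurable variable $\chi$ of variance one. The \emph{test state} $x_t=(\chi v^1,v^2)$ satisfies $P\{x_t\}=P^1[v^1]+P^2[v^2]$. Hence inequalities valid for all initial pairs give inequalities between matrices.

A separated system comes with a pair $G>0$, and with a pair $G_0\ge0$ whose $u$-blocks are positive definite. The cost is $J^K=\frac12\int_t^\infty e^{2Ks}G\{\xi\}\dd s$, and the energy in Problem (NC) is $\int_t^{t+T}G_0\{\xi\}\dd s$. For \eqref{state} we have $G_0^\iota[\xi]=|u|^2$. Up to the end of Subsection 3.3 we work with an arbitrary separated system.

For a pair $P$ on the state spaces, define the pairs $\widehat P$ and $\cL P$ by
\[
\widehat P^\iota[\xi]=P^\iota[x],\qquad(\cL P)^\iota[\xi]=2P^\iota[x,b^\iota(\xi)]+P^1[\sigma^\iota(\xi)],\qquad\xi=(x,u).
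\]
Since $\xi^{(1)}$ is centered, It\^o's formula gives, for a continuously differentiable $P(\cdot)$,
\begin{equation}\label{ito}
\frac{\mathrm d}{\mathrm ds}P(s)\{x(s)\}=P'(s)\{x(s)\}+\cL P(s)\{\xi(s)\}\quad\text{a.e.}
\end{equation}
We have $|\xi|^2\lesssim|x|^2+G_0^\iota[\xi]$. Therefore \eqref{ito} with $P=(I,I)$ and Gronwall's inequality give
\begin{equation}\label{gronwall}
\int_t^{t+T}\E|\xi|^2\dd s\lesssim T\,\E|x_t|^2+\int_t^{t+T}G_0\{\xi\}\dd s,\qquad0<T\le1.
\end{equation}

\subsection{Riccati equations}

The next three lemmas are standard in substance (see \cite{Y,HLY,SY,SYZ1}). We include short proofs in the form needed here.

\begin{lemma}\label{finite}
Let $\widetilde G$ be $G$ or $G_0$, let $K\in\R$, and let $Y\ge0$ be a pair. The equation
\begin{equation}\label{dre}
\frac{\mathrm d}{\mathrm dT}P^\iota(T)[x]=\min_u\big(2K\widehat P(T)+\cL P(T)+\widetilde G\big)^\iota[(x,u)],\qquad P(0)=Y,
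\end{equation}
has a unique nonnegative solution on $[0,\infty)$, and
\[
P(T)\{x_t\}=\min_u\Big(\int_t^{t+T}e^{2K(s-t)}\widetilde G\{\xi\}\dd s+e^{2KT}Y\{x(t+T)\}\Big).
\]
\end{lemma}

\begin{proof}
The right-hand side of \eqref{dre} is smooth on the open set of pairs for which the $u$-blocks are positive definite. This set contains all nonnegative pairs. As long as the local solution exists, \eqref{ito} and completion of squares give the stated formula. The solution therefore stays between $0$ and the cost of $u=0$, so it is global.
\end{proof}

Let $\Pi_{K,T}$ be the solution for $\widetilde G=G$ and $Y=0$. It is nondecreasing in $T$ and in $K$. Hence
\[
\cX_K^\iota:=\{v:\ \sup\nolimits_T\Pi^\iota_{K,T}[v]<\infty\}
\]
is a linear subspace which is nonincreasing in $K$.

\begin{lemma}\label{domain}
The following are equivalent: some control has finite cost at $(t,x_t)$; Problem (MF-LQ) is uniquely solvable at $(t,x_t)$; and $x_t^{(\iota)}\in\cX_K^\iota$ a.s.\ for $\iota=1,2$.
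\end{lemma}

\begin{proof}
The trajectories $\xi$ of finite cost form a closed affine subset of $L^{2,K}$, and the cost is the square of an equivalent Hilbert norm. So the first two statements are equivalent. They imply $\sup_T\Pi_{K,T}\{x_t\}<\infty$, and the third follows by monotone convergence.

Conversely, the third statement gives $\sup_T\Pi_{K,T}\{x_t\}<\infty$. The optimal finite horizon trajectories, extended by zero, are then bounded in $L^{2,K}$. Any weak limit as $T\to\infty$ solves \eqref{sep} and has finite cost.
\end{proof}

We call $K$ \emph{regular} if Problem (MF-LQ) is solvable at every initial pair. Put
\[
\cH_K(P):=2K\widehat P+\cL P+G.
\]

\begin{lemma}\label{are}
The weight $K$ is regular if and only if there is a pair $P\ge0$ with
\begin{equation}\label{ARE}
\min_u\cH_K(P)^\iota[(x,u)]=0\qquad\text{for all }x\in\R^{n_\iota},\ \iota=1,2.
\end{equation}
This pair, denoted by $P_K$, is unique and has the following properties.

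{\rm(i)} $P_K>0$ and $2V^K(t,x_t)=e^{2Kt}P_K\{x_t\}$. The optimal control is $u^{(\iota)}=\Theta^\iota_Kx^{(\iota)}$, where $\Theta_K^\iota x$ is the minimizer in \eqref{ARE}.

{\rm(ii)} If $\cH_K(P)\ge0$, then $P\le P_K$. In particular, $P_K$ is nondecreasing in $K$.

{\rm(iii)} The regular weights form an interval $(-\infty,K^*)$ with $K^*>-\infty$. If $K^*<\infty$, then $P_K$ is unbounded as $K\uparrow K^*$.
\end{lemma}

\begin{proof}
If $K$ is regular, then $\Pi_{K,T}$ is bounded in $T$. It therefore converges to an equilibrium of \eqref{dre}, which solves \eqref{ARE}.

Conversely, let $P\ge0$ solve \eqref{ARE}. If $P^\iota x=0$, then $\cH_K(P)^\iota[(x,u)]\ge G^\iota[(x,u)]$ for all $u$, which forces $x=0$. Thus $P>0$. Under the minimizing feedback,
\[
\frac{\mathrm d}{\mathrm ds}\big(e^{2Ks}P\{x\}\big)=-e^{2Ks}G\{\xi\}\le-c\,e^{2Ks}P\{x\}
\]
for some $c>0$. So every $K'<K+c/2$ is regular.

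For any pair $P$ and any trajectory of finite cost, \eqref{ito} gives
\[
2J^K(t,x_t;u)=e^{2Kt}P\{x_t\}+\int_t^\infty e^{2Ks}\cH_K(P)\{\xi\}\dd s.
\]
This proves (i), the uniqueness, and the first part of (ii). Monotonicity follows because $\cH_{K'}(P_K)\ge\cH_K(P_K)\ge0$ for $K'\ge K$.

Finally, the zero control shows that all sufficiently negative $K$ are regular. If $K^*<\infty$ and $P_K$ remained bounded, its monotone limit would solve \eqref{ARE} at $K^*$. This is impossible, since the set of regular weights is open.
\end{proof}

\section{The LQ Problem with Large Weights and the Cost of Fast Controls}

We begin with an algebraic condition. Its first part is a dual form of the invariance criteria in \cite{BQT,G1,G2}.

\medskip
\noindent\textbf{Condition (C).} (C1) The only subspace $F\subset\R^{n_1}$ such that
\begin{equation}\label{closed}
x\in F\ \text{ and }\ \sigma^1(x,u)\in F\quad\Longrightarrow\quad b^1(x,u)\in F
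\end{equation}
is $F=\R^{n_1}$. (C2) The deterministic system $\dot x=b^2(x,u)$ satisfies the Kalman rank condition.

\subsection{The a priori estimate}

\begin{lemma}\label{apriori}
Assume {\rm(C)}. If $K\ge1$, $P\ge0$ and $\cH_K(P)\ge0$, then
\[
\|P^1\|\lesssim K^{\ell_{n_1}},\qquad\|P^2\|\lesssim K^{\ell_{n_1}+2n_2-1}.
\]
If $m_1\le1$, then also $\|P^1\|\lesssim K^{2n_1-1}$.
\end{lemma}

\begin{proof}
In Steps 1--3 we may assume $n_1\ge1$. We write $n,P,b,\sigma,G,\cH$ for $n_1,P^1,b^1,\sigma^1,G^1,\cH_K(P)^1$.

\emph{Step 1. A flag and its test vectors.} By (C1), starting from $F_0=\{0\}$, we can choose $\xi_k=(x_k,u_k)$ for $k=1,\dots,n$ such that
\[
x_k\in F_{k-1},\qquad\sigma(\xi_k)\in F_{k-1},\qquad v_k:=b(\xi_k)\notin F_{k-1},\qquad F_k:=F_{k-1}+\R v_k.
\]
This choice does not depend on $K$ or $P$. Put
\[
p_k=1+\max\{P[v]:v\in F_k,\ |v|\le1\},\qquad r_k=p_n/p_k\ge1.
\]
Then $r_n=1$ and $r_0=1+\|P\|$.

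Call an index $k\in\{2,\dots,n\}$ \emph{linked} if $x_k\notin F_{k-2}$. For $1\le k\le n$ define
\[
(\eta_k,w_k)=\begin{cases}\big(\xi_{k+1},\ K+(p_{k+1}/p_k)^{1/2}\big),&\text{if $k<n$ and $k+1$ is linked},\\[2pt]
\big((v_k,0),\ K+r_k\big),&\text{otherwise}.\end{cases}
\]
In both cases $K\le w_k\le K+r_k$, the state component $y_k$ of $\eta_k$ lies in $F_k\setminus F_{k-1}$, and
\begin{equation}\label{eta}
P[y_k]\lesssim p_k,\qquad P[b(\eta_k)]\lesssim w_k^2p_k,\qquad P[\sigma(\eta_k)]\lesssim w_kp_k.
\end{equation}
Indeed, in the first case $b(\eta_k)\in F_{k+1}$ and $\sigma(\eta_k)\in F_k$. In the second case $p_n\le w_kp_k$.

\emph{Step 2. The one-step inequality.} We claim that
\begin{equation}\label{step}
p_k\lesssim w_kp_{k-1}+w_k^2P[x_k],\qquad1\le k\le n.
\end{equation}
Put $a=P[x_k]$. By \eqref{eta} and the choice of $\xi_k$,
\[
\cH[\eta_k]\lesssim w_kp_k,\qquad\cH[\xi_k]\lesssim Ka+\sqrt{ap_k}+p_{k-1}.
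\]
The mixed term is
\[
\cH[\xi_k,\eta_k]=P[v_k,y_k]+2KP[x_k,y_k]+P[x_k,b(\eta_k)]+P[\sigma(\xi_k),\sigma(\eta_k)]+G[\xi_k,\eta_k].
\]
The Cauchy--Schwarz inequality for the nonnegative forms $\cH$ and $P$ yields
\[
|P[v_k,y_k]|\lesssim\Big(\big(Ka+\sqrt{ap_k}+p_{k-1}\big)w_kp_k\Big)^{1/2}+w_k\sqrt{ap_k}.
\]
Modulo $F_{k-1}$, the vector $y_k$ is a fixed nonzero multiple of $v_k$. Hence
\[
p_k\lesssim p_{k-1}+P[v_k]\lesssim\sqrt{p_{k-1}p_k}+|P[v_k,y_k]|.
\]
Divide by $p_k$ and set $X=w_kp_{k-1}/p_k$ and $Y=w_k^2a/p_k$. We obtain $1\lesssim X^{1/2}+Y^{1/2}+Y^{1/4}$. Thus $1\lesssim X+Y$, which is \eqref{step}.

\emph{Step 3. Descending the flag.} Put $h_k=K^{3\cdot2^{n-1-k}}$, so that $h_n=K^{3/2}$ and $h_{k-1}=h_k^2$. Consider the property
\[
(\mathrm I_k)\qquad r_kw_k\lesssim h_k\quad\text{and}\quad r_kw_k^3\lesssim h_k^2.
\]
It holds for $k=n$, because $r_n=1$ and $w_n=K+1$. Since $w_j\le K+r_j$, we also have
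\begin{equation}\label{reset}
r_j\lesssim h_{j+1}\quad\Longrightarrow\quad(\mathrm I_j),\qquad1\le j<n.
\end{equation}
Suppose that $(\mathrm I_k)$ holds for some $k\ge2$.

If $k$ is linked, we use $P[x_k]\lesssim p_{k-1}$ in \eqref{step} and get $p_k\lesssim w_k^2p_{k-1}$. Therefore
\begin{equation}\label{linked}
r_{k-1}\lesssim r_kw_k^2,\qquad w_{k-1}=K+(p_k/p_{k-1})^{1/2}\lesssim w_k.
\end{equation}
It follows that $r_{k-1}w_{k-1}\lesssim r_kw_k^3\lesssim h_{k-1}$ and $r_{k-1}w_{k-1}^3\lesssim(r_kw_k^3)^2\lesssim h_{k-1}^2$. So $(\mathrm I_{k-1})$ holds.

If $k$ is not linked, then $x_k\in F_{k-2}$, and $x_k=0$ when $k=2$. According to which term in \eqref{step} is larger, either
\[
r_{k-1}\lesssim r_kw_k\lesssim h_k,\qquad\text{or}\qquad k\ge3\ \text{ and }\ r_{k-2}\lesssim r_kw_k^2\lesssim h_{k-1}.
\]
By \eqref{reset}, we get $(\mathrm I_{k-1})$ or $(\mathrm I_{k-2})$.

After fewer than $n$ such moves we reach $(\mathrm I_1)$, with constants independent of $K$ and $P$. Since $x_1=0$, \eqref{step} gives $r_0\lesssim r_1w_1$. For $n\ge2$ this is $\lesssim h_1=K^{\ell_n}$, and for $n=1$ it is $\lesssim K$.

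Now let $m_1\le1$. The vectors $\xi_1,\dots,\xi_k$ are linearly independent, because their images under $b$ are. They cannot all lie in $F_{k-2}\times\R^{m_1}$, so every $k\ge2$ is linked. Then \eqref{linked} gives $w_k\lesssim K$ for all $k$, and $r_0\lesssim r_1w_1\lesssim K^{2n-1}$.

\emph{Step 4. The mean.} The inequality $\cH_K(P)^2\ge0$ implies
\[
2KP^2[x]+2P^2[x,b^2(\xi)]+c(1+\|P^1\|)|\xi|^2\ge0.
\]
By (C2) and Seidman's theorem, recalled in the Introduction, the system $\dot x=b^2(\xi)$ can be steered from $v$ to $0$ in time $1/K$ with $\int_0^{1/K}|\xi|^2\dd s\lesssim K^{2n_2-1}|v|^2$. Multiply the last display by $e^{2Ks}$ and integrate along this trajectory. We get $P^2[v]\lesssim(1+\|P^1\|)K^{2n_2-1}|v|^2$.
\end{proof}

\begin{proposition}\label{allK}
Every $K\in\R$ is regular if and only if {\rm(C)} holds.
\end{proposition}

\begin{proof}
Assume (C). For regular $K$ we have $\cH_{K\vee1}(P_K)\ge0$. Lemma \ref{apriori} excludes blow-up at a finite $K^*$, so $K^*=\infty$ by Lemma \ref{are}(iii).

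Suppose that a proper subspace $F$ satisfies \eqref{closed}, and let $\pi$ be the orthogonal projection onto $F^\perp$. The linear map $\pi b^1$ vanishes wherever $\pi x$ and $\pi\sigma^1$ both vanish. Hence
\[
|\pi b^1(\xi)|\lesssim|\pi x|+\|\pi\sigma^1(\xi)\|_{L^2(\nu)}.
\]
By Young's inequality, the pair $P=(\pi,0)$ satisfies $\cL P\ge-c\widehat P$ for some $c$. If instead (C2) fails, the same inequality holds for $P=(0,\pi)$, where $\pi$ projects onto the orthogonal complement of the reachable space of $b^2$. In both cases $P\{x(s)\}\ge e^{-c(s-t)}P\{x_t\}$ for every control. So $K=c/2$ is not regular.
\end{proof}

\subsection{The Riccati solution for large weights}

\begin{lemma}\label{large}
Assume {\rm(C)}. There is a pair $\Gamma$, whose eigenvalues are rational and at least $1$, such that
\begin{equation}\label{Plimit}
K^{-\Gamma/2}P_KK^{-\Gamma/2}\longrightarrow P_\infty>0\qquad(K\to\infty).
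\end{equation}
Moreover, there are $\beta\ge1$ and $K_0\ge1$ such that $P_K$ is smooth on $[K_0,\infty)$ and
\begin{equation}\label{doubling}
0\le\frac{\mathrm dP_K}{\mathrm dK}\le\frac\beta KP_K,\qquad P_{\lambda K}\le\lambda^\beta P_K,\qquad K\ge K_0,\ \lambda\ge1.
\end{equation}
\end{lemma}

\begin{proof}
For $\varepsilon,K>0$,
\[
\cH_K(\varepsilon KI,\varepsilon KI)^\iota[\xi]\ge2\varepsilon K^2|x|^2-c\,\varepsilon K|x||\xi|+G^\iota[\xi].
\]
This is nonnegative for a small $\varepsilon$ independent of $K$. By Lemma \ref{are}(ii),
\begin{equation}\label{lower}
P_K^\iota\ge\varepsilon KI.
\end{equation}

Since $P_K$ is the unique nonnegative solution of \eqref{ARE}, it is a semialgebraic function of $K$. Fix $\iota$ and drop it from the notation. For $v\ne0$, \eqref{puiseux} and \eqref{lower} give $P_K[v]\sim c(v)K^{\gamma(v)}$, with $c(v)>0$ and rational $\gamma(v)\ge1$. The sets $U_a=\{0\}\cup\{v\ne0:\gamma(v)\le a\}$ form an increasing family of subspaces. Hence $\gamma(\cdot)$ takes finitely many values $a_1<a_2<\cdots$. Let $\Gamma$ act as multiplication by $a_1$ on $U_{a_1}$, and by $a_j$ on $U_{a_j}\cap U_{a_{j-1}}^\perp$ for $j\ge2$.

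In an orthonormal eigenbasis of $\Gamma$, the nonnegative matrix $K^{-\Gamma/2}P_KK^{-\Gamma/2}$ has a bounded diagonal. It is thus bounded and semialgebraic, so it has a limit $P_\infty\ge0$. Every eigenvector $v$ of $\Gamma$ satisfies $P_\infty[v]=c(v)>0$. Passing to the limit in $P_K\le P_{2K}$ gives
\[
2^{-\Gamma/2}P_\infty2^{-\Gamma/2}\le P_\infty.
\]
Therefore $\ker P_\infty$ is invariant under $2^{-\Gamma/2}$. If it were nonzero, it would contain an eigenvector of $\Gamma$, which is impossible. This proves \eqref{Plimit}.

Finally, $P_K'\ge0$ by monotonicity. Hence
\[
P_K'\le\tr(P_K^{-1}P_K')\,P_K=(\log\det P_K)'\,P_K.
\]
Applying \eqref{puiseux} to $\det P_K$ gives the first part of \eqref{doubling}. The second follows by integration.
\end{proof}

\subsection{Fast null controls}

\begin{lemma}\label{null}
Assume {\rm(C)}. There are $T_0>0$ and pairs $Z_T$, $0<T\le T_0$, such that
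\begin{equation}\label{compare}
\cC_T(t,x_t)=Z_T\{x_t\}\ \text{ for every initial pair},\qquad Z_T\asymp P_{1/T}.
\end{equation}
The function $T\mapsto Z_T$ is nonincreasing and continuously differentiable, and
\begin{equation}\label{Zineq}
\frac{\mathrm d}{\mathrm dT}\widehat Z_T\le\cL Z_T+G_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $T\le1/K_0$. On $[t,t+T)$ use the feedback
\begin{equation}\label{feedback}
u^{(\iota)}(s)=\Theta^\iota_{K(s)}x^{(\iota)}(s-),\qquad K(s)=\frac{\beta}{t+T-s}.
\end{equation}
Its gain is continuous on this interval, and $K'=K^2/\beta$. Put $\phi(s)=P_{K(s)}\{x(s)\}$. By \eqref{ito}, \eqref{ARE} and \eqref{doubling},
\[
\phi'\le\frac{K^2}\beta\cdot\frac\beta K\,\phi-2K\phi-G\{\xi\}=-K\phi-G\{\xi\}.
\]
Hence $\int_t^{t+T}G\{\xi\}\dd s\le P_{\beta/T}\{x_t\}$, and $\phi(s)\to0$ as $s\uparrow t+T$. In particular the control is square integrable, so the state is mean-square continuous on $[t,t+T]$. By \eqref{lower}, $x(t+T)=0$. Since $G_0\lesssim G$, \eqref{doubling} gives
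\[
\cC_T(t,x_t)\lesssim P_{1/T}\{x_t\}.
\]

Conversely, extend any null control by zero and use it in Problem (MF-LQ) with $K=1/T$. By \eqref{gronwall},
\[
P_{1/T}\{x_t\}\lesssim T\,\E|x_t|^2+\cC_T(t,x_t).
\]
For small $T$, \eqref{lower} allows us to absorb the first term on the right.

It remains to construct $Z_T$. Let $Z_{T,j}$ solve \eqref{dre} with $K=0$, $\widetilde G=G_0$ and $Y=(jI,jI)$. These pairs increase with $j$, and $Z_{T,j}\{x_t\}\le\cC_T(t,x_t)$. Let $Z_T$ be their limit. By \eqref{gronwall}, the corresponding optimal trajectories are bounded in $L^2$, and their terminal states tend to $0$ in $L^2$. A weak limit is a null-controlled trajectory with energy at most $Z_T\{x_t\}$. This proves \eqref{compare}, and monotonicity follows from that of $\cC_T$. The $Z_{T,j}$ are bounded locally uniformly in $T\in(0,T_0]$. By dominated convergence, $Z_T$ solves the differential equation in \eqref{dre}, which implies \eqref{Zineq}.
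\end{proof}

The function $Z_T$ need not be semialgebraic, and \eqref{compare} alone would allow it to oscillate between two multiples of $P_{1/T}$. We exclude this by approximating it with semialgebraic functions, uniformly over all small time scales.

\begin{lemma}\label{limit}
Assume {\rm(C)}. Then $\widetilde Z_T:=T^{\Gamma/2}Z_TT^{\Gamma/2}$ converges to a positive definite pair as $T\downarrow0$.
\end{lemma}

\begin{proof}
By \eqref{Plimit} and \eqref{compare}, $\widetilde Z_T\asymp(I,I)$ for small $T$. So only convergence is in question. Fix $\varepsilon\in(0,1/3)$. For an integer $k$, let $\mathcal Y_k(T)$ be the set of pair-valued polynomials $Y$ of degree at most $2k$ such that
\begin{equation}\label{sub}
\widehat Y'(\tau)\le T\big(\cL Y(\tau)+G_0\big)+\varepsilon\widehat Y(\tau),\qquad0\le\tau\le1.
\end{equation}

\emph{Step 1. Every $Y\in\mathcal Y_k(T)$ satisfies $Y(1)\le e^\varepsilon Z_T$.}
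The function $X(\tau)=e^{-\varepsilon\tau}Y(\tau)$ satisfies $\widehat X'\le T(\cL X+G_0)$. Along any trajectory, \eqref{ito} gives
\[
\frac{\mathrm d}{\mathrm ds}X\Big(1-\frac{s-t}T\Big)\{x(s)\}\ge-G_0\{\xi(s)\}.
\]
Integrating along null-controlled trajectories, we get $X(1)\{x_t\}\le\cC_T(t,x_t)$.

\emph{Step 2. There is $k$, independent of $T\le T_0/2$, such that some $Y\in\mathcal Y_k(T)$ satisfies $Y(1)\ge(1-\varepsilon)Z_{(1+3\varepsilon)T}$.}
Put $U(r)=Z_{rT}$ for $\varepsilon\le r\le2$. By \eqref{compare} and \eqref{doubling}, $U(\varepsilon)\le c_\varepsilon U(2)$ with $c_\varepsilon$ independent of $T$. Let $\psi(r)$ be the multiple of $(4-r^2)^k$ whose integral over $[-2,2]$ is one. Choose $k$ so large that
\[
\int_{-\varepsilon}^\varepsilon\psi\dd r\ge1-\varepsilon,\qquad\psi\le\frac{\varepsilon(1-\varepsilon)}{c_\varepsilon}\ \text{ on }[\varepsilon,2].
\]
Define the polynomial
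\[
Y(\tau)=\int_\varepsilon^2\psi(\tau+2\varepsilon-r)\,U(r)\dd r.
\]
For $\tau\in[0,1]$ the argument of $\psi$ stays in $[-2,2]$. Keeping only $r\in[\tau+\varepsilon,\tau+3\varepsilon]$, we find
\begin{equation}\label{Ylower}
Y(\tau)\ge(1-\varepsilon)U(\tau+3\varepsilon)\ge(1-\varepsilon)U(2).
\end{equation}
Integration by parts gives
\[
Y'(\tau)=\psi(\tau+\varepsilon)U(\varepsilon)-\psi(\tau+2\varepsilon-2)U(2)+\int_\varepsilon^2\psi(\tau+2\varepsilon-r)\,U'(r)\dd r.
\]
The first term is at most $\varepsilon Y(\tau)$ by \eqref{Ylower}, and the second is nonpositive. In the third we use $\widehat U'\le T(\cL U+G_0)$, the linearity of $\cL$, and the fact that the kernel has mass at most one. This proves \eqref{sub}. The required lower bound is \eqref{Ylower} at $\tau=1$.

\emph{Step 3. Conclusion.} Fix $\iota$ and $v\in\R^{n_\iota}$, and put
\[
h(T)=\widetilde Z_T^\iota[v],\qquad h_\varepsilon(T)=\sup\big\{Y^\iota(1)[T^{\Gamma^\iota/2}v]:\ Y\in\mathcal Y_k(T)\big\}.
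\]
The polynomials have a fixed finite number of coefficients, and $\Gamma^\iota$ has rational eigenvalues. Hence $h_\varepsilon$ is semialgebraic. By Steps 1 and 2,
\[
(1-\varepsilon)\,\widetilde Z^\iota_{(1+3\varepsilon)T}\big[(1+3\varepsilon)^{-\Gamma^\iota/2}v\big]\le h_\varepsilon(T)\le e^\varepsilon h(T).
\]
So $h_\varepsilon$ is bounded, and therefore has a limit at $0$. Since $\widetilde Z_T$ is bounded, the left-hand side is at least $h((1+3\varepsilon)T)-c\varepsilon|v|^2$, with $c$ independent of $\varepsilon$ and of small $T$. Consequently
\[
\limsup_{T\downarrow0}h(T)\le e^\varepsilon\liminf_{T\downarrow0}h(T)+c\varepsilon|v|^2.
\]
Let $\varepsilon\downarrow0$ and polarize.
\end{proof}

\subsection{The main result}

We return to \eqref{state}. Condition (C) is no longer assumed.

\begin{theorem}\label{main}
Let {\rm(H)} hold, and let $(t,x_t)$ be an initial pair with $\E|x_t|^2>0$. The following are equivalent.

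{\rm(i)} Problem (MF-LQ) is solvable at $(t,x_t)$ for every $K\in\R$.

{\rm(ii)} $\cC_T(t,x_t)<\infty$ for some $T>0$.

{\rm(iii)} $\cC_T(t,x_t)<\infty$ for every $T>0$.

\noindent In this case there is a rational number $\gamma$ such that both limits
\[
\lim_{T\downarrow0}T^\gamma\,\cC_T(t,x_t),\qquad\lim_{K\to\infty}K^{-\gamma}e^{-2Kt}\,V^K(t,x_t)
\]
exist and belong to $(0,\infty)$. With $\ell_n$ as in \eqref{ell},
\[
1\le\gamma\le\ell_n+2n-1.
\]
If \eqref{state} has no mean-field terms, then $\gamma\le\ell_n$. If in addition $m=1$, then $\gamma\le2n-1$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). A null control extended by zero has finite cost for every $K$, so (ii) implies (i) by Lemma \ref{domain}. Assume (i).

\emph{Step 1. Reduction to a system satisfying {\rm(C)}.}
The subspaces $\cX_K^\iota$ are nonincreasing in $K$, so they equal fixed subspaces $\cX^\iota$ for all $K$ beyond some $K_1$. By (i), $x_t^{(\iota)}\in\cX^\iota$. Put
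\[
\Xi^\iota=\{\xi=(x,u):\ x\in\cX^\iota,\ b^\iota(\xi)\in\cX^\iota,\ \sigma^\iota(\xi)\in\cX^1\}.
\]
Consider any trajectory, from any initial pair, whose cost is finite for some $K\ge K_1$. Lemma \ref{domain}, applied at time $s$, gives $x^{(\iota)}(s)\in\cX^\iota$ a.s. Project \eqref{sep} onto the orthogonal complements. Then the drift parts and the martingale part vanish separately. Thus, almost everywhere,
\[
b^\iota(\xi^{(\iota)})\in\cX^\iota,\qquad\sigma^1(\xi^{(1)})+\sigma^2(\xi^{(2)})\in\cX^1.
\]
Taking expectations separates the last two summands. Hence $\xi^{(\iota)}\in\Xi^\iota$ almost everywhere.

Apply this to the test states with $v^\iota\in\cX^\iota$, and let $s$ decrease to the initial time. By mean-square continuity, the map $(x,u)\mapsto x$ sends $\Xi^\iota$ onto $\cX^\iota$. So there are linear maps $L^\iota$ and subspaces $\mathcal U^\iota\subset\R^m$ with
\[
\Xi^\iota=\{(x,L^\iota x+w):\ x\in\cX^\iota,\ w\in\mathcal U^\iota\}.
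\]
Restrict $b^\iota,\sigma^\iota,G^\iota$ and $G_0^\iota$ to $\Xi^\iota$. In the variables $(x,w)$ we obtain a separated system with $n_\iota\le n$ and $m_\iota\le m$. Its energy form $|L^\iota x+w|^2$ has a positive definite $w$-block, as required.

For $K\ge K_1$, the reduced and the original systems have the same trajectories of finite cost. In particular, they have the same null-controlled trajectories. So they have the same $V^K$ for $K\ge K_1$, and the same $\cC_T$. Every $K$ is regular for the reduced system, which therefore satisfies (C) by Proposition \ref{allK}.

\emph{Step 2. Asymptotics.}
Lemma \ref{null}, applied to the reduced system, gives (iii). Let $\Gamma$ be the pair in Lemma \ref{large} for that system. Let $\gamma$ be the largest number such that, for $\iota=1$ or $\iota=2$, the variable $x_t^{(\iota)}$ has a nonzero component in $\ker(\Gamma^\iota-\gamma I)$. Then $T^{(\gamma I-\Gamma)/2}x_t$ converges in $L^2$ to a nonzero limit as $T\downarrow0$. By Lemma \ref{limit},
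\[
T^\gamma\cC_T(t,x_t)=\widetilde Z_T\big\{T^{(\gamma I-\Gamma)/2}x_t\big\}
\]
has a finite positive limit. The same argument with \eqref{Plimit} applies to $2K^{-\gamma}e^{-2Kt}V^K=K^{-\gamma}P_K\{x_t\}$. The bounds $1\le\gamma\le\ell_n+2n-1$ follow from Lemmas \ref{large} and \ref{apriori}.

Finally, $\gamma$ is determined by $\cC_T$, so it does not depend on $G$. If there are no mean-field terms, take $G^1=G^2$. The two components of \eqref{dre} then coincide. Hence $\Xi^1=\Xi^2$ and $P_K^1=P_K^2$, and the bounds for $P^1$ in Lemma \ref{apriori} give the last two assertions.
\end{proof}

In our notation, the Hamiltonian system of \cite{WXY} consists of \eqref{state} and
\begin{equation}\label{ham}
\left\{\begin{aligned}
&\mathrm dy=-\sum_{\iota=1}^2\Big((2KI+A^\iota)^\top y^{(\iota)}+(\mathsf C^\iota)^*\zeta^{(\iota)}+Q^\iota x^{(\iota)}+(S^\iota)^\top u^{(\iota)}\Big)\dd s+\zeta\cdot\dd\mathcal M,\\
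&(B^\iota)^\top y^{(\iota)}+(\mathsf D^\iota)^*\zeta^{(\iota)}+S^\iota x^{(\iota)}+R^\iota u^{(\iota)}=0,\qquad\iota=1,2,
\end{aligned}\right.
\end{equation}
where $\zeta$ is predictable with values in $L^2(\nu;\R^n)$.

\begin{corollary}
Under {\rm(H)}, the following are equivalent: Condition {\rm(C)} holds for \eqref{state}; $\cC_T(t,x_t)<\infty$ for every $T>0$ and every initial pair; the Hamiltonian system has a unique solution $(x,u,y,\zeta)\in L^{2,K}$ for every $K\in\R$ and every initial pair.
\end{corollary}

\begin{proof}
By Proposition \ref{allK} and Theorem \ref{main}, each of the first two statements says that every $K$ is regular. The third implies this too, since it provides controls of finite cost.

Conversely, let $K$ be regular, and let $\xi$ be the optimal trajectory. Put
\[
y=P_K^1x^{(1)}+P_K^2x^{(2)},\qquad\zeta=P_K^1\big(\sigma^1(\xi^{(1)})+\sigma^2(\xi^{(2)})\big).
\]
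By \eqref{ARE}, $\xi^{(\iota)}$ lies in the kernel of the nonnegative matrix $\cH_K(P_K)^\iota$. The two block rows of this relation give \eqref{ham}.

For uniqueness, take a solution with $x_t=0$. For any trajectory $\tilde\xi=(\tilde x,\tilde u)$ of finite cost starting at a time $r\ge t$, It\^o's formula gives
\[
e^{2Kr}\E\langle\tilde x(r),y(r)\rangle=\sum_{\iota=1}^2\E\int_r^\infty e^{2Ks}G^\iota[\tilde\xi^{(\iota)},\xi^{(\iota)}]\dd s.
\]
The choice $r=t$, $\tilde\xi=\xi$ gives $\xi=0$. The choice $\tilde x(r)=y(r)$ then gives $y(r)=0$ for all $r$, and so $\zeta=0$.
\end{proof}

\subsection{Sharpness of the bounds}

\begin{theorem}\label{sharp}
Among systems satisfying {\rm(H)}, and already for deterministic initial states, the exponent $\gamma$ of Theorem \ref{main} has the following properties.

{\rm(i)} For every $n\ge1$ and suitable $m,d$, the value $\ell_n$ is attained in dimension $n$ without mean-field terms, and the value $\ell_n+2n-1$ is attained with them.

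{\rm(ii)} Every rational number $\gamma\ge1$ is attained in some dimension, without mean-field terms.

{\rm(iii)} For every even $n$, there is a system in $\R^n$ with two controls, one Brownian motion, no jumps and no mean-field terms, and an initial state, for which $\gamma\ge\frac32(3^{n/2}-1)$.
\end{theorem}

The three assertions are proved in Examples \ref{ex1}--\ref{ex3}. These are built from chains of integrators
\begin{equation}\label{chain}
\dot x_1=u,\qquad\dot x_i=x_{i-1},\quad2\le i\le r.
\end{equation}

\begin{lemma}\label{scale}
Let $K\ge1$, $\varrho\ge1$ and $q\ge0$. Let $X$ be the matrix of the least value of $\int_0^\infty e^{2Ks}(\varrho u^2+|x|^2+qx_r^2)\dd s$ subject to \eqref{chain}. Then, with constants depending only on $r$,
\[
X_{ii}\asymp\varrho\,\omega^{2i-1},\qquad\omega=\max\big\{K,(q/\varrho)^{1/(2r)}\big\}.
\]
\end{lemma}

\begin{proof}
The substitution $\tau=\omega s$, $\tilde x_i=\omega^ix_i$ preserves \eqref{chain}. It turns the cost into $\varrho/\omega$ times
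\[
\int_0^\infty e^{2K\tau/\omega}\Big(u^2+\sum_{i=1}^r\frac{\tilde x_i^2}{\varrho\omega^{2i}}+\frac q{\varrho\omega^{2r}}\tilde x_r^2\Big)\dd\tau.
\]
We show that the infimum of this integral is $\asymp|\tilde x(0)|^2$. The ratio $K/\omega$ and all the coefficients in the bracket are at most one. So a null control on $[0,1]$ gives the upper bound.

For the lower bound, let $A_0,B_0$ be the matrices of \eqref{chain}. If $\omega=K$, finite cost forces $e^\tau\tilde x\in L^2$. Since $A_0$ is nilpotent, $\tilde x(0)=-\int_0^\infty e^{-A_0\tau}B_0u\dd\tau$, and hence $|\tilde x(0)|^2\lesssim\int_0^\infty e^{2\tau}u^2\dd\tau$. Otherwise $q=\varrho\omega^{2r}$, and the observability of \eqref{chain} from $x_r$ gives $|\tilde x(0)|^2\lesssim\int_0^1(u^2+\tilde x_r^2)\dd\tau$.
\end{proof}

Now take $L$ chains. The $j$th has length $r_j$, control $u_j$ and last coordinate $z_j$. Add to the equation of $z_k$ the noise
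\begin{equation}\label{network}
\sum_{j=1}^L\Big(\sqrt{\alpha_{jk}}\,u_j\dd W_{jk}+\sqrt{\alpha'_{jk}}\,z_j\dd W'_{jk}\Big),
\end{equation}
where the Brownian motions are independent, $\alpha_{jk},\alpha'_{jk}\ge0$, and $\alpha_{jk}=0$ unless $k<j$. There are no mean-field terms, and we take $G^1=G^2=I$.

Condition (C) holds for this system. Indeed, let $F$ satisfy \eqref{closed} and contain the first $j-1$ chains. Using $u_j$, we see that $F$ contains the first coordinate direction of chain $j$. The coordinates preceding $z_j$ generate no noise, so $F$ contains the whole chain. Thus (C1) follows by induction, and (C2) is clear.

Write $P$ for the matrix $P_K^1=P_K^2$, and $\pi_k$ for its diagonal entry at $z_k$. Then
\[
P[\sigma^1(\xi)]=\sum_{j,k}\pi_k\big(\alpha_{jk}u_j^2+\alpha'_{jk}z_j^2\big).
\]
With the numbers $\pi_k$ held fixed, \eqref{ARE} is the Riccati equation of $L$ uncoupled deterministic problems. By uniqueness, $P$ is block diagonal. Its $j$th block is the matrix of Lemma \ref{scale} with $\varrho=1+\sum_k\alpha_{jk}\pi_k$ and $q=\sum_k\alpha'_{jk}\pi_k$.

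Let $\gamma_k$ be the growth exponent of $\pi_k$ as $K\to\infty$. Put $a_j=\max\{\gamma_k:\alpha_{jk}>0\}$ and $a_j'=\max\{\gamma_k:\alpha'_{jk}>0\}$, with $\max\emptyset=0$. By Lemma \ref{scale}, the $i$th unit vector of chain $j$ has the exponent
\begin{equation}\label{trop}
a_j+(2i-1)\max\Big\{1,\frac{a_j'-a_j}{2r_j}\Big\}.
\end{equation}
For $i=r_j$ this number is $\gamma_j$.

\begin{example}\label{ex1}
Let $n\ge2$ and $L=n-1$. Take $r_j=1$ for $j<L$ and $r_L=2$. Let $\alpha_{j,j-1}=1$ for $j\ge2$ and $\alpha'_{jL}=1$ for $j<L$, with all other intensities zero. Setting $\gamma_0=0$, we get from \eqref{trop}
\[
\gamma_L-\gamma_{L-1}=3,\qquad\gamma_j\ge\tfrac12(\gamma_{j-1}+\gamma_L)\quad(1\le j<L).
\]
The second relation says that $\gamma_L-\gamma_{j-1}\ge2(\gamma_L-\gamma_j)$. Hence $\gamma_L\ge3\cdot2^{n-2}$, and equality holds by Theorem \ref{main}. For $n=3$ the system is
\[
\mathrm dx_1=u_1\dd s+u_2\dd W_1,\qquad\mathrm dx_2=u_2\dd s,\qquad\mathrm dx_3=x_2\dd s+x_1\dd W_2,
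\]
and steering $(0,0,1)$ to zero costs asymptotically $cT^{-6}$. For $n=1$ we use a single integrator, with $L=1$ and $\gamma_L=1$.

To obtain the mean-field bound, keep these maps $b^1,\sigma^1$. The barred coefficients allow us to prescribe $b^2,\sigma^2$ freely. Let $b^2$ be one chain of length $n$ driven by $u_1$. Let $\sigma^2(\xi)$ be $u_1$ times the unit vector of $z_L$, carried by one Brownian motion. Condition (C) still holds, and $P_K^1$ is unchanged. The matrix $P_K^2$ is that of Lemma \ref{scale} with $r=n$, $\varrho=1+\pi_L$ and $q=0$. Its last diagonal entry is of order $K^{\ell_n+2n-1}$. This proves Theorem \ref{sharp}(i).
\end{example}

\begin{example}\label{ex2}
Let $p\ge q\ge1$ be integers. Take three chains of lengths $1,p,q$, with $\alpha_{21}=\alpha'_{32}=1$ and all other intensities zero. By \eqref{trop}, $\gamma_1=1$ and $\gamma_2=2p$. The first unit vector of the third chain then has exponent $p/q$. This proves Theorem \ref{sharp}(ii).
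\end{example}

\begin{example}\label{ex3}
Let $n=2L$. Consider the system with two controls $z_{-1},z_0$ and one Brownian motion,
\begin{equation}\label{two}
\mathrm dy_j=z_{j-2}\dd s,\qquad\mathrm dz_j=y_j\dd s+z_{j-1}\dd W,\qquad1\le j\le L,
\end{equation}
and take $G^1=G^2=I$. A subspace satisfying \eqref{closed} contains successively the directions $y_1,z_1,y_2,z_2,\dots$. The drift consists of at most two controlled chains. So (C) holds.

We compare \eqref{two} with the system \eqref{network} in which all $r_j=2$ and the only nonzero intensities are $\alpha_{j,j-1}=\alpha'_{j,j+1}=\frac12$. Let $P$, $\pi_k$ and $\gamma_k$ refer to this auxiliary system. Put $\delta_j=\gamma_j-\gamma_{j-1}$, where $\gamma_0=0$. By \eqref{trop}, $\delta_L=3$ and $\delta_j\ge\frac34(\delta_j+\delta_{j+1})$ for $j<L$. Thus $\delta_j\ge3\delta_{j+1}$, and
\[
\gamma_L\ge3+9+\dots+3^L=\tfrac32(3^L-1).
\]

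In the inequality $\cH_K(P,P)\ge0$ for the auxiliary system, substitute $u_j=z_{j-2}$. The drift becomes that of \eqref{two}. The running cost becomes at most twice that of \eqref{two}. The noise term becomes
\[
\frac12\sum_{j=2}^L\pi_{j-1}z_{j-2}^2+\frac12\sum_{j=1}^{L-1}\pi_{j+1}z_j^2\le\sum_{k=1}^L\pi_kz_{k-1}^2.
\]
Since $P$ is block diagonal, the right-hand side is the noise term of \eqref{two}. Hence $\cH_K(P/2,P/2)\ge0$ for \eqref{two}. By Lemma \ref{are}(ii), the unit vector of $z_L$ has exponent at least $\gamma_L$. This proves Theorem \ref{sharp}(iii).
\end{example}

In these examples, any Brownian motion may be replaced by a compensated Poisson process of unit intensity, since this leaves $\cL$ unchanged. The last example shows that Theorem \ref{main} does not extend to all bounded time-varying coefficients.

\begin{example}\label{tv}
Consider the scalar equation $\mathrm dx=u\dd s+e^{-s}u\dd W$. The feedback $u=-\lambda x$ gives
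\[
\E|x(s)|^2\le e^{\lambda^2/2}e^{-2\lambda(s-t)}\,\E|x_t|^2.
\]
Taking $\lambda>K$, we see that Problem (MF-LQ) is solvable for every $K$ and every initial pair. On the other hand, every control satisfies
\[
\frac{\mathrm d}{\mathrm ds}\E|x|^2=\E\big(2xu+e^{-2s}u^2\big)\ge-e^{2s}\,\E|x|^2.
\]
So no nonzero state can be steered to zero in finite time.
\end{example}

\end{document}
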